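# On the Global Convergence of SGD Without Replacement Through Spurious Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that mini-batching alone can take a neural network from spurious local minima to a global minimum. We study two-layer networks with ELU-type activations in the lazy scaling. They are trained by SGD without replacement, with a constant learning rate, no injected noise and no explicit regularizer. The tangent kernel may be singular at initialization, in which case gradient descent converges to a spurious local minimum.

We show that SGD converges to a point of zero loss. This holds for any $n$ distinct inputs in the open unit ball, generic labels, and any bounded, slightly smoothed initialization law of the hidden layer, once the network is wide enough. If the neurons start close together, $n+1$ of them suffice. We also determine the whole trajectory, including the minimum that is reached.

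The sampling scheme can decide the outcome. On a dataset of three points, SGD without replacement reaches zero loss, while SGD with replacement stays trapped for an arbitrarily large multiple of that time.

## 1 Introduction

### 1.1 The Question and Its Background

Arbitrarily wide networks have spurious local minima. The simplest ones appear when the activation has a linear piece. If every neuron works in that piece on every sample, the network is a linear model, and the least-squares fit is a local minimum. Gradient descent (GD) can converge to such points.

SGD is widely believed to do better, and Beneventano (2023) proposed a mechanism. On average, an epoch of SGD without replacement takes an extra step that decreases the trace of the gradient covariance. This drift does not vanish at a spurious minimum, so it moves the parameters along flat directions. In that paper's experiments, slow drift alternates with quick drops of the loss until a global minimum is found. Its analysis covers one epoch in expectation, and it leaves three questions open.

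- **Does the drift lead to a global minimum?** It could also stop at the least noisy spurious one.
- **Which minimum is selected?**
- **Does it matter that batches are drawn without replacement?**

We answer all three for two-layer networks in the lazy scaling.

### 1.2 The Results, Informally

**Theorem 1 (informal version of Theorems 2 and 4 and Proposition 3).** *Take any distinct inputs in the open unit ball and generic labels. Draw the hidden weights and biases of a wide ELU network from any bounded law, perturbed uniformly in a small ball. In the lazy limit, with high probability, SGD without replacement converges to a global minimum. With the same initialization and learning rate, GD converges to a spurious local minimum whenever the initial tangent kernel is singular.*

For example, GD fails if the initial biases are large enough to make all pre-activations positive. The proof gives the following picture of SGD.

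> The loss is a staircase. On each plateau, all hidden neurons follow one explicit linear equation. The plateau ends when a neuron enters the nonlinear part of the activation on a sample that is not yet fitted. The rank of the features then grows by one, and the loss drops. After at most $n$ drops it is zero.

### 1.3 With *vs* Without Replacement

Theorem 5 starts both variants of SGD at the same spurious minimum of a three-point problem. The variant without replacement reaches zero loss. The variant with replacement has a different drift, which keeps the network linear.

### 1.4 Outline

§2 reviews earlier work and fixes the regime. §3 describes the trajectory, §4 gives global convergence, and §5 compares the two variants of SGD. §6 discusses limitations. All proofs are in the appendices.

## 2 The Problem

### 2.1 Earlier Work and Obstacles

**The landscape.** Spurious minima caused by linear pieces of the activation are constructed by Yun et al. (2019) and Goldblum et al. (2020); see also Ding et al. (2019). Holzmüller and Steinwart (2022) prove that GD finds such minima in ReLU networks from a standard initialization.

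**Global convergence.** Results in the lazy regime require a nonsingular tangent kernel at initialization (Du et al., 2019; Chizat et al., 2019; Oymak and Soltanolkotabi, 2019). Mean-field results require a widely spread initialization (Chizat and Bach, 2018). Under these assumptions GD already succeeds, so they cannot show a benefit of mini-batching.

**Escaping by noise.** Kleinberg et al. (2018) assume that the loss becomes one-point convex after smoothing. Zhou et al. (2019) inject annealed noise into a particular convolutional model. Qiu et al. (2026) prove that reshuffling avoids strict saddles, which does not cover local minima.

**Drifting along minima.** The covariance regularizer is due to Smith et al. (2021) and Beneventano (2023), and our equation on each plateau is its gradient flow. For independent noise, drift along minimizers is analyzed by Blanc et al. (2020), Damian et al. (2021), Li et al. (2022) and Shalova et al. (2024). In linear networks, such drift is known to shrink hidden weights (Beneventano et al., 2024; Zhang et al., 2026).

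**What is missing.** The limit theorems in this line of work build on Katzenberger (1991). They need a Hessian of constant rank along the manifold of minima, so the training loss never changes. Escaping requires passing through a point where this assumption fails, and global convergence requires doing so repeatedly. To our knowledge, ours is the first proof that plain mini-batching gives global convergence on essentially arbitrary data from initializations where GD fails.

### 2.2 The Regime

We multiply the network's output by a large factor $\alpha$, as in Chizat et al. (2019), and use one learning rate $h$ for both layers. The effective learning rate is $\eta=h\alpha^2$, and stability requires $\eta=O(1)$. We let $\alpha\to\infty$ with

$$\alpha^{-1/7}\le\eta\le(\log\alpha)^{-6}. \tag{1}$$

Thus $h$ may be within a polylogarithmic factor of the stability threshold. Equivalently, the unscaled network is trained with rate $\eta$ on the output layer and $\eta/\alpha^2$ on the hidden layer. This is the two-timescale regime of Marion and Berthier (2023).

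One epoch corresponds to $\varepsilon=(h\alpha)^2=\eta^2/\alpha^2$ units of *slow time*.

## 3 The Trajectory of SGD Without Replacement

### 3.1 Notation and Setting

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$, and the labels are $y\in\mathbb R^n$. A bias is modeled by a constant coordinate. The parameters are $\theta=(a,W)$ with $W=(w_1,\dots,w_m)$, and

$$f_i(\theta)=\alpha\sum_{l=1}^m a_l\,\sigma(z_{il}),\qquad z_{il}=w_l\cdot x_i,\qquad e=f-y,\qquad L=\tfrac12|e|^2 .$$

The *feature* of neuron $l$ is $\varphi_l=\varphi(w_l)=(\sigma(z_{il}))_{i\le n}$. The features are the columns of a matrix $\Phi$.

The activation $\sigma$ is $C^1$, with $\sigma(z)=z$ for $z\ge0$. On $(-\infty,0]$ it agrees with a non-polynomial real-analytic function, and $\sigma''(0^-)>0$. The main example is ELU, where $\sigma(z)=\exp(z)-1$ for $z\le0$.

Fix a batch size $b<n$ dividing $n$, and put $q=(n-b)/(n-1)$. Each epoch draws a fresh uniform permutation, cuts it into batches, and performs for each batch

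$$\theta\leftarrow\theta-h\sum_{i\in\text{batch}}\nabla\big(\tfrac12e_i^2\big).$$

We start from $a=0$ and $W=W(0)$. We write $\theta_t=(a_t,W_t)$ for the parameters after $t$ epochs.

Let $\mathbf 1_i$ be the $i$-th basis vector of $\mathbb R^n$. A subspace is *admissible* if it is spanned by $\operatorname{range}X$ and some of the $\mathbf 1_i$. All features lie in the admissible subspace

$$V(W)=\operatorname{range}X+\operatorname{span}\{\mathbf 1_i:\ z_{il}<0\text{ for some }l\}.$$

For admissible $V$, let $r(V)=-P_{V^\perp}y$ be the residual of the best fit in $V$. Call sample $i$ *open* for $V$ if $\mathbf 1_i\notin V$. Vectors in $V^\perp$ are supported on the open samples.

The labels are *generic* if $r(V)_i\ne0$ for every admissible $V$ and every open $i$. This excludes finitely many hyperplanes, and we assume it throughout.

### 3.2 The Limit Path

Suppose that no $z_{il}$ vanishes at $W(0)$. Put $\tau_0=0$ and $V_0=V(W(0))$. While $V_k\ne\mathbb R^n$, define *stage $k$* by

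$$\frac{dw_l}{d\tau}=-M_kw_l,\qquad M_k=\frac q2\sum_i r(V_k)_i^2\,x_ix_i^\top . \tag{2}$$

The stage starts at $\tau_k$. It ends at the first time $\tau_{k+1}$ at which $z_{ij}=0$ for some neuron $j$ and some sample $i$ open for $V_k$. We then set $V_{k+1}=V_k+\mathbb R\mathbf 1_i$.

We call $W(0)$ **regular** if the following conditions hold.

- **(R1)** Each stage ends in finite time, with a unique pair $(i,j)$. Hence $V_K=\mathbb R^n$ for some $K\le n$.
- **(R2)** At the end of stage $k$, $\ \sum_{i'}v_{i'}^2\,z_{i'j}\,(x_{i'}\cdot x_i)>0$ for all nonzero $v\in V_k^\perp$.
- **(R3)** The features span $V_0$ at time $0$, and span $V_k$ on $(\tau_k,\tau_{k+1})$. At time $\tau_{k+1}$, the features of the neurons other than $j$ span $V_k$.

For $\tau\ge\tau_K$, set $W(\tau)=W(\tau_K)$.

### 3.3 SGD Follows the Path and GD Does Not

**Theorem 2.** *Let $W(0)$ be regular, and let $\alpha\to\infty$ under (1). Then SGD without replacement satisfies the following.*

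1. *$\sup_{t\ge0}|W_t-W(\varepsilon t)|\to0$ in probability.*
2. *In probability, $L(\theta_{\lfloor\tau/\varepsilon\rfloor})$ tends to $\frac12|r(V_k)|^2$ if $\tau_k<\tau<\tau_{k+1}$, and to $0$ if $\tau>\tau_K$.*
3. *With probability tending to one, $\theta_t$ converges as $t\to\infty$ to a point with $L=0$.*

Training thus takes $(\tau_K+o(1))\,\alpha^2/\eta^2$ epochs. The selected minimum has hidden weights $W(\tau_K)+o(1)$, obtained from $W(0)$ by $K$ matrix exponentials.

**Proposition 3.** *Let $W(0)$ be regular, with $V_0\ne\mathbb R^n$. For large $\alpha$, full-batch GD with the same $h$ converges to a local minimum of loss $\frac12|r(V_0)|^2>0$, at distance $O(1/\alpha)$ from its initialization.*

This is the usual lazy behavior (Chizat et al., 2019). The condition $V_0\neq\mathbb R^n$ says that the initial tangent kernel is singular. It holds, for instance, if more than $d$ samples have positive pre-activations at all neurons.

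## 4 Global Convergence

### 4.1 Typical Initializations Are Regular

We use one assumption on the inputs.

**(D)** The $x_i$ are pairwise non-parallel, and $x_i\cdot x_{i'}>0$ for all $i,i'$.

With a bias coordinate equal to $1$, it holds for any distinct inputs in the open unit ball. It also holds for any distinct inputs with nonnegative entries.

Call a law on $\mathbb R^d$ *smoothed* if it has a density and its support is compact and is a union of closed balls of positive radius. Any bounded random vector has a smoothed law after adding independent uniform noise on a ball.

**Theorem 4.** *Assume (D).*

1. *Draw the neurons independently from a smoothed law. There is a constant $T$ such that, with probability tending to one as $m\to\infty$, $W(0)$ is regular and $\tau_K\le T$.*
2. *Almost every $w^\circ\in\mathbb R^d$ is the center of a ball with the following property. For every $m\ge n+1$, almost every $W(0)$ with all neurons in that ball is regular.*

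### 4.2 Why the Drift Finds an Exit

The drift knows nothing about lower minima. It only shrinks the pre-activations on samples that carry a residual. Under (D), it does so through a matrix with positive entries. By the Perron–Frobenius theorem, the fastest-decaying mode is positive and all the other modes change sign. So a typical neuron cannot stay linear on all the samples that are badly fitted.

> Reducing the gradient noise makes neurons nonlinear on samples where the network is wrong.

The hardest part of the proof is the end of a plateau. The new singular value of $\Phi$ starts at zero, and the loss gradient could push the arriving neuron back and hold it at the boundary. We show that the neuron arrives with an output weight too small for this to happen. Its output weight and its depth in the nonlinear region then grow together to order $\alpha^{-1/3}$, at which point the loss drops. Afterwards the output weights become small again, so the argument can be repeated.

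## 5 Comparing the Two Variants of SGD

SGD with replacement draws each sample independently and uniformly. We count $n$ of its steps as an epoch.

**Theorem 5.** *Let $b=1$, and take*

$$x_1=(-3,1),\quad x_2=(1,1),\quad x_3=(2,1),\qquad y=(-1,5,-4).$$

*There is $t_0>0$ with the following property. Take $m\ge3$ neurons $w_l(0)=\kappa_l\,(t_l,1)$, with $\kappa_l>0$ and distinct $t_l\in[-t_0,t_0]$. The initial point is then a local minimum of loss $21$. As $\alpha\to\infty$ under (1):*

1. *SGD without replacement converges to a global minimum as in Theorem 2, with $K=1$.*
2. *For every fixed $T$, with probability tending to one, SGD with replacement has $L\ge21$ throughout its first $T/\varepsilon$ epochs.*

Independent sampling makes the output weights fluctuate more. These fluctuations add a rotation to (2), which here keeps the neurons in the linear region. For a simple first-exit problem in which independent sampling exits and reshuffling does not, see Li (2026).

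## 6 Limitations and Conclusions

**Limitations.** The limit $\alpha\to\infty$ is taken with the data and the width fixed. We do not quantify the constants, or the width needed in Theorem 4(1). The proof uses a Lipschitz derivative of $\sigma$, so it does not cover ReLU. The results concern the training loss only. Theorem 5 shows that the ratio of escape times diverges but gives no rate, and its dataset does not satisfy (D).

**Conclusions.** In the lazy scaling GD is a kernel method, and it fails if its kernel is singular. SGD without replacement raises the rank of that kernel one direction at a time, until the data are interpolated. In this regime, the mechanism suggested by Beneventano (2023) does lead to a global minimum.

## Appendix A. Reduction to a Perturbed Gradient Descent

Appendices A–D prove Theorem 2. Put $s=1/\alpha$, $F(\theta)=\Phi(W)a$, $J=DF$ and $G=JJ^\top$. Then $e=F/s-y$ and $\varepsilon=s^2\eta^2$, and a step of SGD is

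$$\theta\leftarrow\theta-s\eta\sum_{i\in\text{batch}}e_i\nabla F_i .$$

The Jacobian $J$ is locally Lipschitz. Constants $c,C>0$ and those in $O(\cdot)$ do not depend on $\alpha$. We write $A\asymp A'$ if $cA\le A'\le CA$.

Fix $R>1+|y|+\max_\tau|W(\tau)|$. We stop the process when $|\theta_t|>R$, $|e(\theta_t)|>R$, or $\varepsilon t>\tau_K+1$. The estimates below show that this does not happen before Lemma 11 takes over.

### A.1 One Epoch

Given the order $\pi$, write $k\prec i$ if the batch of sample $k$ precedes that of sample $i$. Define

$$(G_\pi)_{ik}=G_{ik}1_{k\prec i},\qquad B_\pi=(I+\eta G_\pi)^{-1},\qquad B=\mathbb E_\pi B_\pi .$$

The inverse exists because $G_\pi$ is nilpotent. On bounded sets $B_\pi=I+O(\eta)$, with Lipschitz constant $O(\eta)$. Reversing the order transposes $G_\pi$, so **$B$ is symmetric**. Averaging over orders is also what produces a potential in Smith et al. (2021) and Beneventano (2023).

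**Lemma 6.** *An epoch started at $|\theta|\le R$ ends at*

$$\theta^+=\theta-s\eta J^\top\tilde e+O(\varepsilon|e|^2),\qquad \tilde e=e+O(\eta|e|). \tag{3}$$

*If also $|e|\le R$, then $\theta^+=\theta-s\eta J^\top B_\pi e+\varepsilon\zeta$ with $\zeta=O(1)$. Up to $O(|a|+\eta)$, the $a$-component of $\mathbb E_\pi\zeta$ is zero, and its $w_l$-component is*

$$D_l(W,e)=\frac q2\Big[(e\cdot\varphi_l)\sum_ie_i\sigma'(z_{il})x_i-\sum_ie_i^2\,\sigma(z_{il})\sigma'(z_{il})x_i\Big].$$

*Proof.* Let $\theta^{(i)}$ be the iterate at which sample $i$ is used, and put $\tilde e_i=e_i(\theta^{(i)})$. Each step changes $\theta$ by $O(s\eta|e|)$ and $e$ by $O(\eta|e|)$. This gives (3).

If $|e|\le R$, Taylor's formula gives $\tilde e=e-\eta G_\pi\tilde e+O(s\eta^2)$, so $\tilde e=B_\pi e+O(s\eta^2)$. During the epoch $W$ moves by $O(s\eta(|a|+s))$. Up to errors of that size, $\nabla_aF_i$ does not change, and

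$$\nabla_{w_l}F_i(\theta^{(i)})-\nabla_{w_l}F_i(\theta)=-s\eta\sum_{k\prec i}\tilde e_k\,\sigma(z_{kl})\,\sigma'(z_{il})x_i .$$

Multiply by $-s\eta\tilde e_i$, sum over $i$, and use $\mathbb P(k\prec i)=q/2$ for $k\ne i$. ∎

If all samples open for $V_k$ have positive pre-activations, then

$$D_l\big(W,r(V_k)\big)=-M_kw_l . \tag{4}$$

### A.2 Removing the Fluctuations

The next lemma needs no lower bound on the singular values of $J$, so it remains valid when the rank changes. For a sequence indexed by epochs, write $\dot Y=(Y_{t+1}-Y_t)/\varepsilon$ and $\int Y=\varepsilon\sum_tY_t$.

**Lemma 7.** *With probability tending to one, there is a sequence $\bar\theta_t=(\bar a_t,\bar W_t)$, with $\bar\theta_0=\theta_0$, that has the following properties until the stopping time. All iterates of epoch $t$ lie within $O(s\eta)$ of $\bar\theta_t$. Moreover,*

$$\dot{\bar a}=u^a+O(\mu+\eta^{1/3}),\qquad \dot{\bar w}_l=u^l+D_l(\bar W,\rho)+O(\mu+\eta^{1/3}), \tag{5}$$

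*where*

$$\bar e=e(\bar\theta),\qquad\rho=B(\bar\theta)\bar e,\qquad \mu=|\bar a|+s,\qquad (u^a,u^1,\dots,u^m)=u=-\frac{J(\bar\theta)^\top\rho}{s\eta}.$$

*Proof.* Put $\mathcal T(\theta)=\theta-s\eta J^\top Be$ and $H=J^\top BJ$. For $\theta,\theta'$ within $O(s)$ of an iterate, Taylor's formula gives

$$\mathcal T(\theta')-\mathcal T(\theta)=(I-\eta H(\theta))(\theta'-\theta)+O(s\eta|\theta'-\theta|). \tag{6}$$

By Lemma 6,

$$\theta_{t+1}=\mathcal T(\theta_t)-s\eta J(\theta_t)^\top\chi_t+\varepsilon\chi'_t+\varepsilon\,\mathbb E_t\zeta_t .$$

Here $\chi_t=(B_{\pi_t}-B)e=O(\eta)$ and $\chi_t'=\zeta_t-\mathbb E_t\zeta_t=O(1)$ are martingale differences. We set them to zero after stopping.

Split the epochs into blocks of length $N=\lceil1/(s\eta)\rceil$. In a block starting at $t_0$, define the forecast $\hat\theta_t=\mathcal T^{t-t_0}(\bar\theta_{t_0})$. Let $\hat J_t,\hat H_t$ be the values of $J,H$ at $\hat\theta_t$, or zero if $|\hat\theta_t|>R+1$. They are determined at time $t_0$. Define $v_0=0$ and

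$$v_{t+1}=(1-\tfrac1N)\big[(I-\eta\hat H_t)v_t-\eta\hat J_t^\top\chi_t+s\eta^2\chi'_t\big],\qquad\bar\theta_t=\theta_t-sv_t .$$

Put $\Pi_{t,k}=(I-\eta\hat H_{t-1})\cdots(I-\eta\hat H_{k+1})$. Since $\eta\hat J_k^\top\hat J_k\preceq2\big(I-(I-\eta\hat H_k)^2\big)$, a telescoping sum gives

$$\sum_k\|\Pi_{t,k}\hat J_k^\top\|_F^2\le C/\eta .$$

Hence the noise injected into $v_t$ during its own block is a sum of martingale differences whose squared bounds add up to $O(\eta^3)$. By Azuma's inequality and a union bound, with probability tending to one it is $O(\eta^{3/2}\log\alpha)$ for all $t$. Older contributions are at least halved by each full block. By (1), $|v_t|=O(\eta^{4/3})$.

Let $\ell_t=|\bar\theta_t-\hat\theta_t|$. Subtracting the recursions and using (6) gives

$$\bar\theta_{t+1}=\mathcal T(\bar\theta_t)+\varepsilon\,\mathbb E_t\zeta_t+O\big(s\eta^2\ell_t+\varepsilon\eta^{1/3}\big).$$

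As long as $\ell_t\le s$, (6) now gives $\ell_{t+1}\le(1+Cs\eta)\ell_t+C\varepsilon$. Since $\ell_{t_0}=0$, we get $\ell_t=O(s\eta)$ on the whole block. The last error is therefore $O(\varepsilon\eta^{1/3})$. Finally $\rho=\bar e+O(\eta)=e+O(\eta)$, and (5) follows. ∎

From now on we work on this event, and all arguments are deterministic. Put $U=1+|u|$. Then $|\dot{\bar\theta}|\le CU$ and $\varepsilon U=O(s\eta)$.

### A.3 An Energy Inequality

**Lemma 8.** *The quantity $\mathcal L=\frac12\bar e^\top B(\bar\theta)\bar e$ satisfies $\dot{\mathcal L}\le-\eta(|u|^2/2-C)$. Consequently $\mathcal L$ increases by at most $O(\eta)$ between any two times. On an interval of slow length $\ell$,*

$$\int U\le C\sqrt{\ell/\eta}. \tag{7}$$

*Proof.* Let $\Delta$ denote increments. We have $\Delta\bar\theta=\varepsilon(u+O(1))$ and $\Delta\bar e=J\Delta\bar\theta/s+O(|\Delta\bar\theta|^2/s)$. By the symmetry of $B$,

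$$\Delta\mathcal L\le-\eta\,u\cdot\Delta\bar\theta+C|\Delta\bar\theta|^2/s^2+C\eta|\Delta\bar\theta| .$$

The middle term is $O(\varepsilon\eta^2U^2)$, which proves the first claim. Summing gives $\int U^2\le C/\eta$, and (7) follows from Cauchy–Schwarz. ∎

In particular, $|e|\le|y|+o(1)$.

## Appendix B. The Plateaus

For a set $A$ of neurons, write $\Phi_A,a_A,W_A$ for the corresponding features and weights. Write $\bar z_{il}=\bar w_l\cdot x_i$.

**Lemma 9.** *Let $V$ be admissible. Suppose that, on an interval starting at $\tau^\circ$, we have $\bar z_{il}\ge s$ for all open $i$ and all $l\in A$, and $|\Phi_A(\bar W)^\top v|\ge c|v|$ for all $v\in V$. Then, on this interval:*

1. *$|P_V\rho|\le Cs\eta U$, and $|u^l|\le C\mu U$ for $l\in A$.*
2. *$|P_Ve(\theta_{t+1})|\le(1-c\eta)|P_Ve(\theta_t)|+C\eta\big(\eta+\|J(\theta_t)^\top P_{V^\perp}\|\big)$.*
3. *$\mu(\tau)\le C\big[\mu(\tau^\circ)+|\bar a_{A^c}(\tau)|+\int_{\tau^\circ}^\tau\mu(1+\mu U)\big]$.*

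*Proof.* By Lemma 7, these pre-activations are also positive at all true iterates. So the features of the neurons in $A$, and their derivatives, lie in $V$. Part 1 follows from $\Phi_A^\top P_V\rho=-s\eta u^a_A$. Part 2 follows from $e(\theta_{t+1})=(I-\eta G)e(\theta_t)+O(\eta^2)$ and $P_VGP_V\succeq cP_V$.

For part 3, let $\Delta$ denote the increment over one batch. For some $v=O(s\eta)$ we have exactly

$$\Delta a_A=\Phi_A^\top v,\qquad \Delta w_l=a_l\,D\varphi(w_l)^\top v\quad(l\in A).$$

Both depend only on $P_Vv=(\Phi_A^\top)^+\Delta a_A$. Hence

$$\Delta W_A=\Gamma(W_A)[a_A,\Delta a_A],\qquad Q(W_A)\Delta a_A=0,$$

where $\Gamma$ is bilinear and $Q$ is the orthogonal projection onto $\ker\Phi_A$. Extend $\Gamma$ and $Q$ by using $z_{il}$ in place of $\sigma(z_{il})$ for open $i$. The rank is then constant, so both are Lipschitz on a neighborhood of the path of fixed size.

Hold $\bar\theta$ constant during each epoch, and update it at the epoch's last step. Put

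$$\tilde W=W_A-\bar\Gamma\,(a_A-\bar a_A),\qquad \bar\Gamma=\Gamma(\bar W_A)[\bar a_A,\cdot\,].$$

Then $\tilde W-W_A=O(\mu s\eta)$. With $^+$ denoting values after the step,

$$\Delta\tilde W=\big(\Gamma(W_A)[a_A,\cdot\,]-\bar\Gamma\big)\Delta a_A+\bar\Gamma\Delta\bar a_A-(\Delta\bar\Gamma)(a_A^+-\bar a_A^+)=O(\varepsilon+\mu|\Delta\bar\theta|).$$

Also $Q(\tilde W)\Delta a_A=O(\mu\varepsilon)$. So $Q(\tilde W)a_A$ changes by $O(\varepsilon\mu(1+\mu U))$ per epoch, which bounds the kernel component of $a_A$. The other component is at most $C|\Phi_Aa_A|\le C(s+|a_{A^c}|)$, because $F=O(s)$. ∎

We say that **the induction holds at $\tau^\circ$** if $\bar W-W\to0$ and $\mu\to0$ uniformly on $[0,\tau^\circ]$, and $\mu(\tau^\circ)=O(s^{7/12})$. Here $W$ is the limit path. The induction holds at $0$.

**Lemma 10.** *Suppose that the induction holds at $\tau^\circ\in(\tau_k,\tau_{k+1})$, or at $\tau^\circ=0$ with $k=0$. Let $(i,j)$ be the pair that ends stage $k$. Then $\bar z_{ij}$ first falls below $2s$ at time $\tau_{k+1}+o(1)$, and the induction holds at that time. From $\tau^\circ+o(1)$ until then, $e=r(V_k)+O(\eta)$.*

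*Proof.* Argue as long as $\bar z_{ij}\ge s$, $\mu\le s^{1/4}$, and $\bar W$ is close to the solution of (2). By (R1) and (R3), Lemma 9 applies to $V_k$ and the set of all neurons. By (7), $\int(1+\mu U)\le C$. So part 3 and Gronwall's inequality give $\mu=O(s^{7/12})$.

By part 1, $\int|u^l|\to0$ and $\rho=r(V_k)+O(\eta+s\eta U)$. By (4), (5) and Gronwall's inequality, $\bar W$ follows (2) up to $o(1)$. By (R2), that solution crosses $z_{ij}=0$ transversally, which locates the hitting time. The last claim is part 2, since here $J^\top P_{V_k^\perp}=0$. ∎

## Appendix C. The End of a Plateau

Reset the clock to $0$ at the time given by Lemma 10. Write $V=V_k$, $V'=V_{k+1}$, $r=r(V)$ and $r'=r(V')$. By the symmetry $(y,a)\mapsto(-y,-a)$, we may assume $r_i<0$.

Let $A$ be the set of neurons other than $j$. We work in a small fixed neighborhood of $W(\tau_{k+1})$. There Lemma 9 applies to $V$ and $A$, and $z_{ij}$ is the only pre-activation of an open sample that can be nonpositive.

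Fix a small $\delta>0$, with $\delta<|r'|^2/4$ if $r'\ne0$. We argue as long as $\mathcal L>\delta$, which is automatic except at the last crossing. We also assume $\mu\le s^{1/4}$, and will improve this to $O(s^{1/3})$.

### C.1 (Step 1) Two Scalar Equations

Let $p=-\bar z_{ij}$ be the depth of the neuron, and put $\psi(p)=\sigma(-p)+p$. Then $\psi=0$ for $p\le0$. For small $p>0$,

$$\psi\asymp p^2,\qquad p\psi'=2\psi\,(1+O(p)).$$

We have $\varphi_j=\varphi_j^0+\psi\mathbf 1_i$, where $\varphi^0_j$ and its derivatives lie in $V$. The vector $\beta=\Phi_A^+\varphi^0_j$ is a Lipschitz function of $\bar W$. Define

$$\xi=\bar a_j-\beta\cdot\bar a_A,\qquad g=\bar a_j\psi/s,\qquad\lambda=-\rho_i/(s\eta),\qquad\nu=P_{V^\perp}\mathbf 1_i .$$

Since $P_{V^\perp}\bar e=r+g\nu$, the number $g$ is bounded. Then $F=O(s)$ gives $\Phi_A(\bar a_A+\bar a_j\beta)=O(s)$. As $\beta$ lies in the row space of $\Phi_A$,

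$$\xi=(1+|\beta|^2)\,\bar a_j+O(s). \tag{8}$$

The definition of $u$ and Lemma 9(1) give

$$u^a_j-\beta\cdot u^a_A=\lambda\psi,\qquad u^j=-\lambda\bar a_j\psi'x_i+O(\mu U).$$

Hence $|\lambda\psi|\le CU$, and (5) yields

$$\dot\xi=\lambda\psi+o(1)+O(\mu U),\qquad \dot p=|x_i|^2\lambda\bar a_j\psi'+D_*+O(\mu U), \tag{9}$$

where $D_*=-x_i\cdot D_j(\bar W,\rho)+o(1)$.

Lemma 9(2) and Lemma 10 give $|P_V\bar e|\le C(\eta+\sup p_+)$. Here and below, suprema are taken over the past. By (R2) and continuity,

$$D_*\ge c|P_{V^\perp}\rho|^2-C|P_V\rho|-o(1).$$

So $c_1\le D_*\le C$ for some $c_1=c_1(\delta)>0$, as long as $p$ stays below a small constant.

Lemma 9(3) and Gronwall's inequality give

$$\mu(\tau)\le C\Big[s^{7/12}+|\bar a_j(\tau)|+\int_0^\tau|\bar a_j|(1+\mu U)\Big]\le C\big(s^{7/12}+\sup|\xi|\big). \tag{10}$$

Steps 2 and 3 take place while $\tau\le s^{1/5}$ and $p\le s^{1/4}$. In this range, (1) and (7) give $\int U=o(1)$, and $P_V\bar e=O(\eta)$. With $g_*=-r_i/|\nu|^2>0$, it follows that

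$$\rho_i=|\nu|^2(g-g_*)+O(\eta),\qquad 2\mathcal L=|r'|^2+|\nu|^2(g-g_*)^2+O(\eta). \tag{11}$$

We take $\delta<|\nu|^2g_*^2/10$.

### C.2 (Step 2) The Neuron Enters and the Loss Drops

Put $\omega=\sqrt{s\eta}$. By (1), $s^{7/12}=o(\omega)$, so $p$ and $\xi$ are $o(\omega)$ at time $0$. As long as $g\le g_*/2$, (11) gives $\mathcal L>\delta$ and $\lambda\asymp\omega^{-2}$. It also bounds $|\rho|$ from below, so no constant in this step depends on $\delta$.

Take a small constant $\kappa>0$. On $[0,\kappa\omega]$, as long as $|p|$ and $|\xi|$ are $O(\kappa\omega)$, the terms containing $\lambda$ in (9) are $O(\kappa^2)+o(1)$. Also $\int\mu U=o(\omega)$ by (10). So these bounds persist, and $p(\tau)\ge c_1\tau/2-o(\omega)$. The first equation in (9) then gives $\xi(\kappa\omega)\ge c\kappa^3\omega$. Thus $p\asymp\xi\asymp\omega$ at time $\kappa\omega$, and $g=o(1)$.

From that time on, suppose that $p$ and $\xi$ are at least half their running maxima, and that $\Lambda^{-1}\le\xi/p\le\Lambda$. The terms containing $\lambda$ in (9) are now at least a positive constant, so they absorb $o(1)$ and $D_*$. One epoch changes $p$ and $\xi$ by $O(s\eta)=o(\omega)$. The difference quotients of $\log p$ and $\log\xi$ are therefore

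$$A_1\frac{\xi}{\omega^2}+O_\Lambda(U)\qquad\text{and}\qquad A_2\frac{p^2}{\xi\,\omega^2}+O_\Lambda(U),$$

respectively. Here $A_1,A_2\in[c,C]$, with bounds independent of $\Lambda$.

The errors have total integral $o(1)$. The main terms are positive, and they push $\xi/p$ toward a fixed compact subinterval of $(0,\infty)$. So our suppositions persist if $\Lambda$ is large. Moreover $\log p$ grows at rate at least $c/\omega$, up to these errors, and $g\asymp p^3/s$.

Hence $g$ reaches $g_*/2$ at a time $\tau'=O(\omega\log\alpha)$, and then $p\asymp\xi\asymp s^{1/3}$. One epoch changes $g$ by $O(\eta)$, so $g(\tau')=g_*/2+o(1)$.

### C.3 (Step 3) The Neuron Cannot Return

By (11) and Lemma 8, $g\in[g_*/4,2g_*]$ after $\tau'$. Thus $p>0$ and $\xi\asymp s/p^2$. Define

$$E=p^2-\gamma\xi^2,\qquad\gamma=\frac{2|x_i|^2}{1+|\beta|^2}.$$

The large terms in $\dot E$ cancel. Indeed, by (8) and $|\lambda\psi|\le CU$,

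$$\lambda\big(|x_i|^2\bar a_j\,p\psi'-\gamma\xi\psi\big)=O\big((p\xi+s)U\big).$$

The second-order terms of the difference quotient are $O(\varepsilon U^2)=O(sU)$.

Suppose that $\xi\le\Lambda s^{1/3}$ so far, for a new large constant $\Lambda$. Then $p\ge c_\Lambda s^{1/3}$ and $\xi,\mu\le C_\Lambda p$. So (9) gives

$$\dot E\ge c_1p-C_\Lambda p^2U .$$

Put $Z=(E+\Lambda^2s^{2/3}\max\gamma)^{1/2}$. Then $p\le Z\le C_\Lambda p$, and $\dot Z\ge c'-C_\Lambda ZU$ for a constant $c'>0$. Since $\int U=o(1)$,

$$Z(\tau)\ge(1-o(1))\big(Z(\tau')+c'(\tau-\tau')\big). \tag{12}$$

In particular $E(\tau)\ge E(\tau')-o(s^{2/3})\ge-Cs^{2/3}$, with $C$ independent of $\Lambda$. This gives

$$\gamma\xi^2\le Cs/\xi+Cs^{2/3},$$

so $\xi\le C_2s^{1/3}$ with $C_2$ independent of $\Lambda$ and $\delta$. Choosing $\Lambda\ge2C_2$ makes the supposition persist.

We conclude that $p\ge cs^{1/3}$, with $c$ independent of $\delta$. By (12), $p$ reaches $s^{1/4}$ at a time $\tau''=O(s^{1/4})$. Up to then, $\bar W$ has moved by $o(1)$ and $\mu=O(s^{1/3})$.

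### C.4 (Step 4) The Next Plateau Begins

As long as $p\ge s^{1/4}/2$, we have $|\bar a_j|\le Cs/p^2$, and $\mu=O(s^{1/3})$ by (10). Therefore

$$|\lambda\bar a_j\psi'|\le CU|\bar a_j|/p\le Cs^{1/4}U .$$

By (7) and (9), with $\ell=\tau-\tau''$,

$$p(\tau)\ge s^{1/4}+c_1\ell-Cs^{1/4}\sqrt{\ell/\eta}\ \ge\ \tfrac34s^{1/4}+\tfrac12c_1\ell .$$

Also $\int|u^l|=o(1)$ for every neuron. So $\bar W$ moves by $O(\ell)+o(1)$, and all our estimates hold up to any sufficiently small constant time $\tau^\circ$.

On $[\tau'',\tau^\circ]$ we have $|\rho_i|=s\eta|\lambda|\le C\sqrt s\,U$. Together with Lemma 9(1) and $f\in V'$, this gives $\rho=r'+O(\eta+\sqrt s\,U)$.

If $r'=0$, it follows that $\mathcal L\le\delta$ at some time $o(1)$. Appendix D treats this case.

If $r'\neq0$, then $\bar W$ follows stage $k+1$, by (4) and (5). Moreover,

$$\int_0^{\tau^\circ}|\bar a_j|\le C\big(s^{1/3}s^{1/4}+s^{3/4}\big),\qquad \int_0^{\tau^\circ}|\bar a_j|\,\mu U\le Cs^{2/3}\eta^{-1/2}.$$

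Both are $O(s^{7/12})$, and $\bar a_j(\tau^\circ)=O(s)$. By (10), $\mu(\tau^\circ)=O(s^{7/12})$. So the induction holds at $\tau^\circ$, and Lemma 10 applies to the next stage.

## Appendix D. Proof of Theorem 2 and Proposition 3

**Lemma 11.** *Suppose that an epoch starts at distance $\ell_*$ from a point $\theta^*$ of zero loss. Suppose that $|J^\top v|\ge\varsigma|v|$ for all $v$, on the ball of radius $4\ell_*$ around $\theta^*$, and that $\ell_*=o(\varsigma)$. Then, for any data orders, the iterates stay within $2\ell_*$ of $\theta^*$ and converge to a point of zero loss. Their squared distance to $\{L=0\}$ shrinks by at least the factor $1-\eta\varsigma^2/4$ per epoch.*

*Proof.* If $L(\theta')=0$, then $J(\theta)(\theta-\theta')=se+O(|\theta-\theta'|^2)$. By (3),

$$|\theta^+-\theta'|^2\le(1+Cs\eta|e|)\,|\theta-\theta'|^2-\tfrac32s^2\eta|e|^2 . \tag{13}$$

Argue as long as $|\theta-\theta^*|\le2\ell_*$. Let $\theta'$ be a nearest point of zero loss, at distance $\ell$. Then $\theta-\theta'$ lies in the row space of $J(\theta')$, so $s|e|\ge\varsigma\ell/2$.

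By (13), the next distance satisfies $\ell_+^2\le\ell^2-s^2\eta|e|^2$. This gives the rate. It also gives $s\eta|e|\le4(\ell-\ell_+)/\varsigma$, so $\sum_ts\eta|e|=o(1)$. Now (13) with $\theta'=\theta^*$ keeps the iterates in the ball. Their steps are summable, so they converge. ∎

We use one more standard fact. If $|J^\top v|\ge\varsigma|v|$ on the ball of radius $|F(\theta)-sy|/\varsigma$ around $\theta$, then this ball contains a point of zero loss. To see it, follow the vector field $-J^+(F-sy)$.

**Proof of Theorem 2.** If $K=0$, apply Lemma 11 with $\varsigma=c$ and $\ell_*=O(s)$.

Otherwise, Appendices B and C take us to a time $\tau_K+o(1)$ at which $\mathcal L\le\delta$. The depth $p_0$ at that time is $o(1)$ and at least $cs^{1/3}$. All constants in this proof are independent of $\delta$.

On the ball of radius $cp_0$ around the current $\bar\theta$, the depth is at least $p_0/2$. Since $V+\mathbb R\mathbf 1_i=\mathbb R^n$, we have $|J^\top v|\ge\varsigma|v|$ there, with $\varsigma=cp_0^2$. In particular $|u|\ge\varsigma|\rho|/(s\eta)$.

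As long as $|u|$ exceeds a large constant, Lemma 8 shows that $\sqrt{\mathcal L}$ decreases at rate at least $c\varsigma U/s$. Over this period,

$$\int U\le Cs\sqrt\delta/\varsigma\le C\sqrt\delta\,p_0 .$$

For small $\delta$, the sequence $\bar\theta$ therefore stays in the inner half of the ball. After time $o(1)$ it reaches a point with $|u|\le C$, and hence $|\bar e|\le Cs\eta/\varsigma$.

Since $\varsigma^3\ge cs^2$, a point of zero loss lies within $Cs^2\eta/\varsigma^2=O(\eta\varsigma)$ of $\bar\theta$. The true iterate is within $O(s\eta)=O(\eta\varsigma)$ of $\bar\theta$. Lemma 11 now applies. It proves part 3 and completes part 1.

Over any fixed positive slow time, the distance to $\{L=0\}$ shrinks by a factor at most $\exp(-cs^{-2/3})$. Together with Lemma 10, this proves part 2. ∎

**Proof of Proposition 3.** Near the initialization, $F$ takes values in $V_0$, and $G\succeq cP_{V_0}$. Put $\tilde e=P_{V_0}e$. A step of GD moves $\theta$ by $O(s\eta|\tilde e|)$, and it replaces $\tilde e$ by $(I-\eta G)\tilde e+O(s\eta^2|\tilde e|^2)$. So $|\tilde e|$ shrinks by the factor $1-c\eta$, and the total movement is $O(s)$. The limit has residual $r(V_0)$. It is a local minimum because all nearby outputs lie in $V_0$. ∎

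## Appendix E. Proof of Theorem 4

### E.1 (Step 1) Transversality

During stage $k$,

$$\frac{dz_{il}}{d\tau}=-\frac q2\sum_{i'\text{ open}}r(V_k)_{i'}^2\,(x_i\cdot x_{i'})\,z_{i'l}\le0 .$$

A nonzero $v\in V_k^\perp$ satisfies $\sum_iv_ix_i=0$. By (D), it has at least three nonzero entries. So (R2) holds whenever the pair $(i,j)$ is unique.

For the same reason, $z_{ij}$ has a strictly negative derivative at the start of the next stage, if there is one. It follows that $V(W(\tau))=V_k$ on $(\tau_k,\tau_{k+1}]$.

### E.2 (Step 2) Almost Every Path Has No Ties

Call a subset of $\mathbb R^{md}$ *thin* if it is covered by countably many $C^1$ images of open subsets of $\mathbb R^{md-2}$. We claim that almost every path, followed up to and including its first tie, avoids a given thin set $\mathcal Z$.

Fix one of the finitely many sequences of subspaces and pairs. Suppose that the path meets $\mathcal Z$ at a point $W'$ during stage $k\ge1$. Then $W(\tau_k)=\exp(tM_k)W'$ for some $t$, and this point satisfies $z_{ij}=0$ for the previous pair. By Step 1 and the implicit function theorem, $t$ is locally a $C^1$ function of $W'$. So the possible values of $W(\tau_k)$ form a thin set.

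Going backward, the path meets a fixed thin set during stage $0$. Then $W(0)$ lies in the flow-out of that set, which is null. This proves the claim.

By (D), the set where two pre-activations vanish is thin. So almost every path has no ties.

### E.3 (Step 3) Every Stage Ends

Fix a stage with residual $r$, and let $Y(w)=(|r_i|\,w\cdot x_i)_{i\text{ open}}$. Along (2),

$$\frac{dY}{d\tau}=-\mathcal AY,\qquad\mathcal A_{ii'}=\tfrac q2|r_i||r_{i'}|\,x_i\cdot x_{i'}>0 .$$

By the Perron–Frobenius theorem, the two largest eigenvalues of the symmetric matrix $\mathcal A$ satisfy $\lambda_1>\lambda_2$. Its top eigenvector $v$ is positive.

Let $\Psi(w)$ be the component of $Y(w)$ orthogonal to $v$. The linear map $\Psi$ is nonzero, because $Y$ has rank at least two. Suppose that a neuron starts the stage at $w$, and that the stage is still running after time $t$. Then $Y\ge0$, so

$$\exp(-\lambda_2t)\,|\Psi(w)|\le|Y|\le C\,v\cdot Y\le C\exp(-\lambda_1t)\,|w| .$$

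The stage therefore lasts at most $C\log(C|w|/|\Psi(w)|)$.

### E.4 (Step 4) Independence of the Features

Let $w$ have no vanishing pre-activation, and let $V(w)$ be the admissible subspace of this single neuron. We claim that

$$v\cdot\varphi\equiv0\text{ near }w\quad\Longrightarrow\quad v\perp V(w). \tag{14}$$

Let $S=\{i:w\cdot x_i<0\}$ and fix $i\in S$. For each other $i'\in S$, differentiate in a direction orthogonal to $x_{i'}$ but not to $x_i$. Then differentiate twice along $x_i$. This shows that $v_i\sigma^{(|S|+1)}$ vanishes on a negative interval, so $v_i=0$. The remaining terms are linear in $w$ and give $X^\top v=0$.

### E.5 (Step 5) Wide Networks

Let $\Omega$ be the support of the law. With probability tending to one, the neurons form an arbitrarily fine net of $\Omega$. In particular, $d$ of them have determinant bounded away from zero.

We have $w_l(\tau)=\mathcal E(\tau)w_l(0)$ for a common matrix with $\|\mathcal E(\tau)^{\pm1}\|\le\exp(C\tau)$. By Step 3 and induction on $k$, $\tau_K\le T$ with $T$ independent of $m$. This gives (R1) and (R2). It also places all the matrices $\mathcal E(\tau)$ in a fixed compact set of invertible matrices.

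Suppose that (R3) fails along a sequence of ever finer nets. Pass to a subsequence along which the matrices at the times of failure converge to some $\mathcal E$. The set $\Omega'=\mathcal E\Omega$ is a union of solid ellipsoids.

Call $i$ *deep* if $w\cdot x_i<0$ somewhere on $\Omega'$. Let $V^\flat$ be spanned by $\operatorname{range}X$ and the $\mathbf 1_i$ with $i$ deep. By (14), finitely many interior points of $\Omega'$ have features that form a basis of $V^\flat$. Far along the sequence, so do neurons close to these points.

If $i$ is not deep and $x_i^\perp$ meets $\Omega'$, then $x_i^\perp$ is a supporting hyperplane. An ellipsoid has only one supporting hyperplane at each boundary point. So, by (D), no point of $\Omega'$ lies on two such hyperplanes. By compactness, far along the sequence, each neuron has $z_{il}\le0$ for at most one index $i$ that is not deep, and then $z_{il}=o(1)$.

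If such a $z_{il}$ is negative, then $\varphi_l\in V^\flat+\psi\mathbf 1_i$ with $\psi\neq0$. So $\mathbf 1_i$ lies in the span of the features. Hence the features span $V(W(\tau))=V_k$.

At the end of a stage, the index $i$ of the final pair is not deep, since all $z_{il}\ge0$. Hence $\varphi_j\in V^\flat$, which is spanned by neurons away from the boundary of $\Omega'$. Removing neuron $j$ therefore does not change the span. This contradicts the failure of (R3), and proves part 1.

### E.6 (Step 6) Narrow Networks

Consider first the path of the single neuron $w^\circ$. Almost every such path has no ties, by Step 2. By Step 3, a stage can fail to end only if it starts in $\ker\Psi$. For stage $0$, this is a null set.

A later stage starts on a hyperplane $x_i^\perp$. The proper subspace $\ker\Psi$ contains $\sum_{i'}v_{i'}|r_{i'}|x_{i'}$, where $v$ is the Perron vector. This vector is not orthogonal to $x_i$, so $\ker\Psi\cap x_i^\perp$ is thin. Hence (R1) and (R2) hold for almost every $w^\circ$.

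Now take the neurons in a small ball around such a $w^\circ$, and exclude ties by Step 2. By transversality they stay close to the path of $w^\circ$, with the same subspaces $V_k$. So (R1) and (R2) hold. Moreover, all neurons cross each new hyperplane $x_i^\perp$ shortly after the first one does.

Thus $V(w_l)=V_k$ for all $l$ during stage $k$, except in a short initial period when $k\ge1$. In that period $V(w_l)\in\{V_{k-1},V_k\}$, and $\varphi_j\in V_{k-1}+\psi\mathbf 1_i$ with $\psi\ne0$.

Let $\mathcal Z$ be the set of $W$ for which there are an admissible $V\ne\mathbb R^n$, a unit vector $v\in V$, and $n$ neurons satisfying

$$v\cdot\varphi(w_l)=0,\qquad v\not\perp V(w_l).$$

Each of these neurons either lies on some hyperplane $x_{i'}^\perp$, or is a zero of finite order of the analytic function $v\cdot\varphi$, by (14). In the second case, some partial derivative of $v\cdot\varphi$ (possibly of order zero) vanishes at $w_l$ with nonzero gradient.

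This gives $n$ independent equations. So $(v,W)$ lies in a countable union of submanifolds of dimension at most $(n-2)+md-n$. Hence $\mathcal Z$ is thin, and almost every path avoids it.

Suppose that (R3) fails in stage $k$ on such a path. Then some unit $v\in V_k$ is orthogonal to the features in question, of which there are at least $n$. Since the path avoids $\mathcal Z$, we must be in the initial period, with $v\perp V_{k-1}$. But then $v\cdot\varphi_j=\psi v_i\ne0$, a contradiction.

Finally, if $K=0$, then (14) and analyticity show that $n$ features span $\mathbb R^n$ almost surely. ∎

## Appendix F. Proof of Theorem 5

We have $X^\top y=0$ and $X^\top X=\operatorname{diag}(14,3)$. The matrix of stage $0$ is

$$M=\tfrac12\sum_iy_i^2x_ix_i^\top=\begin{pmatrix}49&27\\27&21\end{pmatrix}.$$

A neuron $\kappa(t,1)$ with $\kappa>0$ has positive pre-activations exactly when $-\frac12<t<\frac13$. While this holds for all neurons, $f\in\operatorname{range}X$, and so $L\ge\frac12|y|^2=21$. In particular, the initial point is a local minimum.

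### F.1 Without Replacement

Under (2), each slope satisfies $dt/d\tau=27t^2-28t-27$, which is negative on $[-\frac12,\frac13]$. So the smallest slope reaches $-\frac12$ in finite time, before the others. This ends the stage, with $i=3$ and $V_1=\mathbb R^3$.

The space $V_0^\perp$ is spanned by $y$. The sum in (R2) is a positive multiple of

$$1\cdot\tfrac52\cdot(-5)+25\cdot\tfrac12\cdot3=25 .$$

The features of any two neurons span $\operatorname{range}X$, which gives (R3). So Theorem 2 applies.

### F.2 With Replacement: The Limit Equation

View $W$ as an $m\times2$ matrix. Put $S=W^\top W$ and $P=X^\top XS$. While the network is linear, we can write $a=sWv$ with $v\in\mathbb R^2$, starting from $v=0$. A step on sample $i$ reads

$$e_i=x_i\cdot Sv-y_i,\qquad W^+=W(I-s^2\eta e_ivx_i^\top),$$

$$v^+=(I-s^2\eta e_ivx_i^\top)^{-1}(v-\eta e_ix_i)=v-\eta e_ix_i+O(s^2\eta).$$

Stop if $|v|>1$, or if $W$ leaves a given compact set of rank-two matrices with positive pre-activations.

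The increments of $v^\top Sv$ are $O(\eta)$, and their conditional mean is at most $-c\eta\,v^\top Sv+C\eta^2$. Unroll this recursion and apply Azuma's inequality. With probability tending to one, $|v|^2\le C\sqrt\eta\log\alpha=o(1)$ for $T/\varepsilon$ epochs. The conditional means over one step are then

$$\mathbb E\,\Delta w_l=-\tfrac13s^2\eta\,Pvv^\top w_l,\qquad \mathbb E\,\Delta(vv^\top)=-\tfrac\eta3\big(Pvv^\top+vv^\top P^\top\big)+\tfrac23\eta^2M+o(\eta^2).$$

We use a perturbed test function, as in Kushner and Yin (2003). The eigenvalues of $P$ are positive, so the map $Y\mapsto PY+YP^\top$ has an inverse $\mathcal R$ that is smooth in $W$. Put $\mathcal B=2P\mathcal R(M)$. The quantity

$$w_l-s^2P\,\mathcal R(vv^\top)\,w_l$$

has increments $O(s^2\eta)$, with conditional mean $-\frac\varepsilon3\mathcal Bw_l+o(\varepsilon)$. Its martingale part has total variance $O(s^2)$. By Doob's and Gronwall's inequalities, until stopping, the neurons converge uniformly in probability to the solution of

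$$dw_l/d\tau=-\mathcal Bw_l . \tag{15}$$

### F.3 With Replacement: The Neurons Stay Linear

The matrix $\mathcal B$ satisfies $\mathcal B+\mathcal B^\top=2M$, and $\mathcal BP^\top$ is symmetric. Every antisymmetric $2\times2$ matrix $Y$ satisfies $PY+YP^\top=(\operatorname{tr}P)Y$. Therefore

$$\mathcal B=M+\frac{PM-MP^\top}{\operatorname{tr}P}.$$

Let $\bar t=S_{12}/S_{22}$ be the mean of the slopes, weighted by $\kappa_l^2$. Let $t_{\max}=\max_l|t_l|$. Then

$$\frac{P}{S_{22}}=\begin{pmatrix}O(t_{\max}^2)&14\bar t\\3\bar t&3\end{pmatrix},\qquad\mathcal B_{11}=49,\quad\mathcal B_{22}=21,\quad\mathcal B_{12}=49\bar t+O(t_{\max}^2).$$

Hence $dt_l/d\tau=-28t_l-49\bar t+O(t_{\max}^2)$. The normalized weights change at relative rate $O(t_{\max})$, so

$$\frac{d\bar t}{d\tau}=-77\,\bar t+O(t_{\max}^2),\qquad\frac{d(t_l-\bar t)}{d\tau}=-28\,(t_l-\bar t)+O(t_{\max}^2),$$

with absolute constants. If $t_0$ is small, $|\bar t|+\max_l|t_l-\bar t|$ is nonincreasing. The slopes therefore stay in $[-3t_0,3t_0]\subset(-\frac12,\frac13)$ for all time.

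Since $\mathcal B$ stays bounded, the solution of (15) keeps rank two and positive pre-activations on $[0,T]$. Take the compact set in F.2 to be a small neighborhood of this path. With probability tending to one, the process is not stopped before slow time $T$. The network then stays linear, and $L\ge21$. ∎
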